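# MINIMAX ESTIMATION IN SEMI-LINEAR AUTOREGRESSION: THRESHOLDS AT THE LIPSCHITZ CONSTANTS 1 AND √3

Claude

*Autonomous unpublished manuscript*

> The equation $\xi_k=af(\xi_{k-1})+\epsilon_k$ with $\xi_0=0$, independent standard normal noise and a known 1-Lipschitz function $f$ vanishing at the origin is studied. The loss is the squared error in $a$ multiplied by the observed information. For the least favourable $f$, the minimax risk over $|a|\le L$ is shown to be bounded if $L<1$, equivalent to $2\ln\ln n$ if $1<L<\sqrt3$, and equivalent to $\ln n$ if $L>\sqrt3$. The least squares estimator attains these bounds.

## 1. Introduction

Let $\xi_1,\dots,\xi_n$ be observed, where
$$\xi_k=af(\xi_{k-1})+\epsilon_k,\qquad \xi_0=0.\tag{1}$$
Here $a$ is an unknown scalar and the $\epsilon_k$ are independent standard normal variables. The known function $f$ belongs to the class ${\rm Lip}(C)$ of $C$-Lipschitz functions vanishing at the origin.

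Throughout, ${\rm F}_k$ is the $\sigma$-algebra generated by $\xi_1,\dots,\xi_k$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ are the scalar product and the norm in ${\rm R}^n$. The observed information and the least squares estimator (LSE) are
$$I_n=\sum_{k=1}^nf(\xi_{k-1})^2,\qquad \check a_n=I_n^{-1}\sum_{k=1}^nf(\xi_{k-1})\xi_k ,$$
with $\check a_n=0$ if $I_n=0$.

Ivanenko [1] studied equation (1) with martingale difference noise. He attached a random functional $V_n$ to each member of a family of weighted estimators and minimized it. He then showed that $V_n$ describes the limiting variance under the contraction condition $|a|C<1$ and averaging conditions on the noise. For our noise the minimizer is the LSE, and $V_n=n/I_n$.

Neither $V_n$ nor its minimization involves the contraction condition. One may therefore ask whether the accuracy it promises is available without that condition, that is, whether some estimator $\hat a_n$ keeps the loss
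$$n(\hat a_n-a)^2/V_n=I_n(\hat a_n-a)^2$$
bounded on average.

Asymptotic normality of the LSE under stabilizing information was proved in [2]. Non-stationary threshold models were treated in [3], and consistency for general nonlinear autoregressions in [4]. Bounds for self-normalized martingales involving the iterated logarithm of the normalizer were given in [5]. In [6] it was shown that, for bounded noise and arbitrary predictable scalar regressors, the worst mean square of the self-normalized sum has order $\ln n$. Lower bounds valid for all estimators were obtained in [8, 9], and the iterated-logarithm cost of optional stopping goes back to [7]. In these lower bounds the design or the stopping rule is chosen freely. In (1) each regressor is one fixed Lipschitz function of the last observation, so those constructions are not available.

This article determines the best loss attainable in (1), with exact constants. The contraction condition turns out to be sharp, and a second threshold appears at $|a|C=\sqrt3$.

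The numbers $3$ and $\sqrt3$ are known in topological dynamics, where their logarithms are entropy infima for transitive maps of the half-line and of the line (see [10], which continues work of Cánovas and Rodríguez). The example in Section 4 borrows two devices from that subject: three-lap maps of slope above 3, and their sign-reversing square roots. No theorem of [10] is used.

## 2. The main results

The loss is unchanged when $(a,f)$ is replaced by $(aC,f/C)$, so we take $C=1$. Put
$$R_n(L)=\sup_{f\in{\rm Lip}(1)}\ \inf_{\hat a_n}\ \sup_{|a|\le L}{\rm E}_aI_n(\hat a_n-a)^2,$$
$$\check R_n(L)=\sup_{f\in{\rm Lip}(1)}\ \sup_{|a|\le L}{\rm E}_aI_n(\check a_n-a)^2 .$$
The infimum is over all estimators, which may depend on $f$ and $L$. Clearly $R_n\le\check R_n$.

**Theorem 1.** *As $n\to\infty$:*

1. *if $L<1$, then $\check R_n(L)$ is bounded;*
2. *if $1<L<\sqrt3$, then $R_n(L)\sim\check R_n(L)\sim2\ln\ln n$;*
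3. *if $L>\sqrt3$, then $R_n(L)\sim\check R_n(L)\sim\ln n$.*

The upper bounds are proved in Section 3. The lower bounds follow from the next theorem, proved in Section 4, which also shows that they are not caused by rare events.

**Theorem 2.** *Let either $L>1$ and $\psi_n=2\ln\ln n$ (case I), or $L>\sqrt3$ and $\psi_n=\ln n$ (case II). There exist functions $f_n\in{\rm Lip}(1)$, finitely supported distributions $\pi_n$ on $(1,L)$ and numbers $\gamma_n\to0$ such that, for $f=f_n$, all large $n$ and every estimator,*
$$\int{\rm E}_aI_n(\hat a_n-a)^2\,\pi_n({\rm d}a)\ge(1-\gamma_n)\psi_n,\tag{2}$$
$$\int{\rm P}_a\{I_n(\hat a_n-a)^2\ge(1-\gamma_n)\psi_n\}\,\pi_n({\rm d}a)\ge\tfrac12-\gamma_n.\tag{3}$$
*There is also a single $f\in{\rm Lip}(1)$ for which such inequalities hold for infinitely many $n$.*

**Corollary.** In either case of Theorem 2, let the intervals $\hat a_n\pm z_nI_n^{-1/2}$, with nonrandom $z_n$, have coverage at least $p>1/2$ for all $f\in{\rm Lip}(1)$ and $|a|\le L$. Then $z_n^2\ge(1-o(1))\psi_n$.

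**Remark.** The lower bounds concern the worst case over $f$ and $a$. The asymptotics of $R_n(L)$ at the two points $L=1$ and $L=\sqrt3$ are not determined here.

## 3. The upper bounds

Denote $w_k=f(\xi_{k-1})$ and $T_n=\langle w,\epsilon\rangle/\|w\|$, with $T_n=0$ if $w=0$. Then $I_n=\|w\|^2$, and the loss of the LSE is $T_n^2$. All estimates in this section are uniform in $f\in{\rm Lip}(1)$ and $|a|\le L$.

For a predictable sequence $u$, the process $\exp\sum_{i\le k}(u_i\epsilon_i-u_i^2/2)$ is a martingale. Hence, for nonrandom $\sigma,y>0$,
$${\rm P}\Big\{\max_{k\le n}\Big|\sum_{i\le k}u_i\epsilon_i\Big|\ge y\sigma,\ \|u\|\le\sigma\Big\}\le2e^{-y^2/2}.\tag{4}$$

The first lemma is the usual peeling argument (compare [5]).

**Lemma 1.** *Let $u$ be predictable, let $r\le n$ and $D\ge3$ be nonrandom, and let $U$ be ${\rm F}_r$-measurable. Put $Y=|\sum_{k>r}u_k\epsilon_k|/\|u\|$ if $0<U\le\|u\|\le DU$, and $Y=0$ otherwise. Then*
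$${\rm P}\{Y\ge y\}\le10\,y\,e^{-y^2/2}\ln D,\qquad y\ge1.$$
*Consequently, for finitely many variables $Y_i$ of this kind, with constants $D_i$,*
$${\rm E}\max_iY_i^2\le(2+o(1))\ln\Sigma\quad\text{as }\ \Sigma=\sum_i\ln D_i\to\infty.\tag{5}$$

*Proof.* Consider the ${\rm F}_r$-measurable variables $\alpha_i=(y+1)(1+1/y)^{-i}/U$, where $1\le i\le3y\ln D$. If $Y\ge y$, then $s=\alpha_i\|u\|$ lies in $[y,y+1]$ for some $i$. For this $i$ and one of the signs,
$$\sum_{k>r}\big(\pm\alpha_iu_k\epsilon_k-\alpha_i^2u_k^2/2\big)\ge sy-s^2/2\ge(y^2-1)/2 .$$
The exponential of the left-hand side has mean 1, so Markov's inequality gives the tail bound. To obtain (5), sum the tail bounds and integrate from $y=\sqrt{2\ln\Sigma}$. ∎

**Lemma 2.** *The expectation ${\rm E}_aT_n^2\,1\{\|w\|\le1\}$ is bounded by a constant depending only on $L$.*

*Proof.* Write $T_n=T^0-a\|w\|$, where $T^0=\langle w,\xi\rangle/\|w\|$. Under ${\rm P}_0$ the $\xi_k$ are independent. Given the variables with odd indices, the sum of $w_k\xi_k$ over even $k$ is centred normal with variance at most $\|w\|^2$. The same is true with the parities exchanged. Thus ${\rm E}_0(T^0)^4\le48$.

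The density of ${\rm P}_a$ with respect to ${\rm P}_0$ is $\varrho_a=\exp(a\langle w,\xi\rangle-a^2\|w\|^2/2)$. Since $\varrho_a^2=\varrho_{2a}\exp(a^2\|w\|^2)$, we have ${\rm E}_0\varrho_a^2\,1\{\|w\|\le1\}\le e^{L^2}$. The Cauchy–Schwarz inequality finishes the proof. ∎

Also $T_n^2\le\|\epsilon\|^2$, so the event $\|\epsilon\|>n$ contributes $o(1)$ to the risk. It therefore suffices to bound $T_n$ on
$$\Omega=\{\|\epsilon\|\le n,\ \|w\|>1\}.$$

### *The case $L<1$*

The map $\epsilon\mapsto w$ is $(1-L)^{-1}$-Lipschitz in ${\rm R}^n$. Put $\mu={\rm E}\|w\|$. By Gaussian concentration, ${\rm E}(\|w\|-\mu)^4$ is bounded. The Burkholder–Davis–Gundy inequality then gives ${\rm E}\langle w,\epsilon\rangle^4=O((1+\mu)^4)$. On $\Omega$,
$$|T_n|\le\frac{|\langle w,\epsilon\rangle|}{1+\mu}\,\Big(2+\big|\|w\|-\mu\big|\Big).$$
Statement 1 of Theorem 1 follows by the Cauchy–Schwarz inequality. ∎

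### *Arbitrary $L\ge1$*

Put $l=\lceil\sqrt n\rceil$ and $D=2n^4L^l$. On $\{1<\|w\|\le D\}$, $|T_n|$ equals a variable $Y_*$ of Lemma 1 with $r=0$, $U=1$ and $\ln D=O(\sqrt n)$.

For larger $\|w\|$, split the times into at most $l$ blocks $(il,(i+1)l]$. For $k$ in block $i$, let $\bar w_k$ be the value that $w_k$ would take if the noise vanished after time $il$. This value is ${\rm F}_{il}$-measurable. On $\Omega$ we have $|w_k-\bar w_k|\le lL^ln$, so $\|w-\bar w\|\le n^3L^l$. If $\|w\|>D$, the unit vectors $w/\|w\|$ and $\bar w/\|\bar w\|$ are therefore within $1/n$ of each other, and
$$|T_n|\le1+|\langle\bar w,\epsilon\rangle|/\|\bar w\|.$$

Let $U_i$ be the norm of $\bar w$ over block $i$, and take the first $i$ with $U_i\ge\|\bar w\|/n^2$. The earlier blocks have total norm at most $\|\bar w\|/n$, so they contribute at most 1 to the last ratio. The remainder is bounded by the variable $Y_i$ of Lemma 1 with $u=\bar w$, $r=il$, $U=U_i$ and $D_i=n^2$.

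Thus $|T_n|\le2+\max(Y_*,\max_iY_i)$ on $\Omega$, with $\Sigma=O(\sqrt n\ln n)$. By (5), $\check R_n(L)\le(1+o(1))\ln n$. ∎

### *The case $1<L<\sqrt3$*

We show that a trajectory can make a deep fall only near two nonrandom scales.

Let $g\in{\rm Lip}(L)$, $G=g\circ g$ and $\eta>0$. A *path* is a finite sequence with $x_0=0$ and $|x_k-g(x_{k-1})|\le\eta$. Let $\beta_+$ and $\beta_-$, possibly infinite, be the suprema of $x_k$ and of $-x_k$ over all paths and all $k$.

**Lemma 3.** *If $0<t<\beta_+$, then $G(x)>t-3\eta$ for some $x\in[0,t]$.*

*Proof.* Suppose $G\le t-3\eta$ on $[0,t]$. In particular $t\ge3\eta$. Write $g([0,t])=[-\alpha,\beta]$. Then $g\le t-3\eta$ on $[-\alpha,\beta]$, and hence $g\le t-\eta$ on $[-\alpha-\eta,\beta+\eta]$. If $\beta>t-\eta$, this interval contains $[0,t]$, which contradicts the definition of $\beta$. So $\beta\le t-\eta$, and $g\le t-\eta$ on $[-\alpha-\eta,t]$.

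Let $s$ be the least number $s\ge\alpha+\eta$ such that $g\ge-s+\eta$ on $[-s,0]$, with $s=\infty$ if there is none. For $\alpha+\eta\le r<s$ there is $y\in[0,r]$ with $g(-y)<-(r-\eta)$. Since $L<2$, we have $2y\ge r-\eta$ and
$$g(-r)\le-(r-\eta)+2(r-y)\le2\eta\le t-\eta.$$
Thus $g$ maps $[-s,t]$ into $[-s+\eta,t-\eta]$. No path can leave $[-s,t]$, so $\beta_+\le t$, a contradiction. ∎

**Lemma 4.** *There is $K=K(L)$ with the following property. If $x_0,\dots,x_n$ is a path with $K\max_ix_i<\beta_+$, and $x_k\ge Kn\eta$, then $x_{k+2i}\ge x_k/K$ whenever $k\le k+2i\le n$.*

*Proof.* Define $\kappa>0$ by $3/L^2=1+3\kappa$, and put $\Gamma=1+1/\kappa$. The constant $K$ is taken large in terms of $\kappa$.

Let $X=x_k$ and $y_i=x_{k+2i}$, so that $|y_{i+1}-G(y_i)|\le3\eta$. Suppose that $y_r<X/K$, with $r$ the first such index. Call a step $i<r$ a *fall* if $y_i-y_{i+1}\ge X/(2n)$. At least one fall starts from a point $y_i\ge X/2$.

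Choose a fall, from $z$ to $z-d$, for which $z+\Gamma d$ is maximal. Then $\eta/d\le2/K$. Also $d\le z+L^2z+3\eta$, whence $d\le5z$. Since $z+\Gamma d\ge X/2$, we get $z\ge X/(2+10\Gamma)$.

Apply Lemma 3 with $t=z+d/2\le4z<\beta_+$. It gives $x\in[0,t]$ with $G(x)>t-3\eta$. As $G$ is $L^2$-Lipschitz,
$$L^2|x-z|\ge3d/2-6\eta,\qquad L^2x\ge t-3\eta .$$
For large $K$ these inequalities give $|x-z|\ge(1+2\kappa)d/2$ and $x\ge(1+2\kappa)t/3$. Since $x\le z+d/2$, the point $x$ lies to the left of $z$. Consequently
$$d':=t-x\ge(1+\kappa)d,\qquad p:=x-d'/2\ge\kappa t\ge X/K .$$

We have $y_r<p<z$. So some step at or after the chosen fall leads from a point $z'\ge p$ to a point below $p$. For this step
$$L^2|z'-x|\ge G(x)-G(z')\ge3d'/2-6\eta,$$
whence $|z'-x|>d'/2$. As $z'\ge x-d'/2$, it follows that $z'>x+d'/2$.

The step from $z'$ is therefore a fall of size $d''>d'$. Since $z'>x\ge z-d'$,
$$z'+\Gamma d''>z+(\Gamma-1)d'\ge z+(\Gamma-1)(1+\kappa)d=z+\Gamma d .$$
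This contradicts the choice of $z$. ∎

By symmetry, Lemma 4 also holds for $-x_k$ and $\beta_-$.

Now take $g=af$ and $\eta=n$. On $\Omega$ the trajectory is a path. Call an outcome *exceptional* if $s/n^4\le\|w\|\le sn^4$ for one of the finite numbers $s$ among $1,\beta_+,\beta_-$. On exceptional outcomes, $|T_n|$ equals one of at most three variables of Lemma 1, with $r=0$ and $D=n^8$.

We claim that on the rest of $\Omega$, for large $n$ and with $K_1=6K$,
$$(n-k+1)w_k^2\le K_1^2\|w\|^2\quad\text{for all }k\le n.\tag{6}$$
Here $\|w\|>n^4$, and (6) is trivial unless $|w_k|>\|w\|/\sqrt n$. In that case assume, say, that $\xi_{k-1}>0$. Then $\beta_+\ge\xi_{k-1}\ge|w_k|>\|w\|/n^4$. Since the outcome is not exceptional,
$$\beta_+>n^4\|w\|>K(2\|w\|+n)\ge K\max_i|\xi_i| .$$
Lemma 4 gives $\xi_j\ge|w_k|/K$ for $j=k+1,k+3,\dots$ up to $n$. For these $j$ we have $|w_j|\ge(\xi_j-n)/2\ge|w_k|/(4K)$. Together with $k$ they make up at least $(n-k+1)/2$ indices, which proves (6).

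Fix an integer $M$. Working backwards, split $\{1,\dots,n-M\}$ into $B=O(M\ln n)$ consecutive blocks whose lengths satisfy $l_i\le(n-k+1)/M$ for every $k$ in block $i$. Put $U_i=\sqrt{l_i}\max|w_k|$, the maximum being over block $i$. By (6),
$$U_i\le K_1\|w\|/\sqrt M .$$

Within a block write $w_k=W_ku_k$, where $W_k$ is the running maximum of $|w_k|$ in the block. Then $u_k$ is predictable and $|u_k|\le1$. Summation by parts bounds $|\sum w_k\epsilon_k|$ over block $i$ by $2U_iS_i$, where $\sqrt{l_i}\,S_i$ is the largest modulus of a partial sum of $u_k\epsilon_k$ in that block. By (4), $S=\max_iS_i$ satisfies ${\rm E}S^2\le(2+o(1))\ln B$.

Take the first $i$ with $U_i\ge\|w\|/(B\sqrt M)$. The blocks up to and including it contribute at most $2(1+K_1)S/\sqrt M$ to $|T_n|$. The remainder is bounded by the variable of Lemma 1 with $r$ the end of block $i$, $U=U_i\sqrt M/K_1$ and $D=K_1B$. If there is no such $i$, then all the blocks together contribute at most $2S/\sqrt M$, and the last $M$ terms contribute at most $\chi=(\sum_{k>n-M}\epsilon_k^2)^{1/2}$.

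So on all of $\Omega$,
$$|T_n|\le\max_iY_i+2(1+K_1)S/\sqrt M+\chi,$$
where the maximum includes the exceptional variables. For fixed $M$ we have $\Sigma=O(\ln n\,\ln\ln n)$. By (5) and Minkowski's inequality,
$$\limsup_{n\to\infty}\frac{\check R_n(L)}{2\ln\ln n}\le\Big(1+\frac{2(1+K_1)}{\sqrt M}\Big)^2 .$$
Letting $M\to\infty$ completes the proof of the upper bounds. ∎

## 4. An example

This section proves Theorem 2. The parameter will be a sum of $N$ signed terms of decreasing size. The trajectory passes through successive *tests*, the $j$th of which measures the $j$th sign. When a measurement lands midway between its two expected values, the trajectory takes an *exit*, after which it gathers almost no further information.

### *Parameters*

Fix $\ell<a_0<L$, with $\ell>1$ in case I and $\ell>\sqrt3$ in case II. Put $\lambda=\ell^2$ and $\omega=a_0/\ell$. We construct $g=a_0f_n\in{\rm Lip}(a_0)$ and write $a=a_0(1+b)$.

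Fix also a function $g_*\in{\rm Lip}(a_0)$ equal to $-\ell x$ outside a bounded interval. Until the last step of the proof one may take $g_*(x)=-\ell x$. Below, $n$ is large, and implied constants depend only on $\ell$, $a_0$ and $g_*$.

Let $N=\lfloor\ln n/\ln\ln n\rfloor$ in case I and $N=\lfloor\sqrt n/\ln^2n\rfloor$ in case II. Put
$$h=\ln N,\quad A=h^3,\quad t=\sqrt{2h-4\ln h},\quad\Delta=nA^N,\quad\rho=\Delta^7,\quad X_j=\Delta^{10}A^j .$$
In both cases $t^2\sim\psi_n$. For $j\le N$ let
$$m_j=\lfloor n(A-1)A^{-j}/2\rfloor\ \text{ in case I},\qquad m_j=\lfloor n/(4N)\rfloor\ \text{ in case II}.$$

In case I, $A^N=n^{o(1)}$ and $\ln\Delta=O(\ln n)$. In case II, $\ln\Delta=O(N\ln\ln n)$. Hence, uniformly in $j$,
$$A\ln\Delta+A^3=o(m_j),\qquad N\ln\Delta=o\Big(n-2\sum_{i\le N}m_i\Big),\qquad m_{j+1}X_{j+1}^2\ge\tfrac12Am_jX_j^2 .\tag{7}$$
In case I, moreover,
$$n-2\sum_{i\le j}m_i=O(m_j/A).\tag{8}$$

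### *The routes*

Put $p_j=X_j+m_j\rho\sim X_j$ and $H_j=X_{j+1}-p_j\sim X_{j+1}$. Choose integers $q_j=O(\ln\Delta)$ such that $d_j=\lambda^{-q_j}H_j\in[\Delta^2,\lambda\Delta^2)$.

Let $G$ be the function on $[0,\infty)$ that is linear between the following nodes and constant beyond the last one:
$$G(0)=0,\qquad G(X_1/\lambda)=G(X_1-\rho)=X_1,\qquad G(X_j)=X_j+\rho\quad(j\le N+1),$$
$$G(p_j-\rho)=G(p_j)=p_j,\qquad G(p_j+H_j/\lambda)=X_{j+1}\quad(j\le N).$$
In case II we add the nodes $G(p_j+2H_j/3)=p_1$ for $j\le N$. The two slopes adjacent to such a node have moduli at most $(2/3-1/\lambda)^{-1}+o(1)$ and $3+o(1)$. Both are below $\lambda$, because $\lambda>3$. This is the only essential use of $\ell>\sqrt3$. So in both cases $G$ is $\lambda$-Lipschitz.

Define $g_0(x)=-G(x)/\ell$ for $x\ge0$ and $g_0(x)=-\ell x$ for $x\le0$. Then $g_0\in{\rm Lip}(\ell)$, and $g_0$ sends $x>0$ first to $-G(x)/\ell$ and then to $G(x)$.

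For $j\le N$ consider three routes:

- *Test $j$* consists of the points $X_j+i\rho$, $0\le i<m_j$.
- *Ascent $j$* consists of the points $p_j+d_j\lambda^i$, $0\le i<q_j$.
- *Exit $j$* consists, in case I, of $p_j$ repeated forever. In case II it consists of the points $p_j+\frac23d_j\lambda^i$, $0\le i\le q_j$, followed by $p_1$ repeated forever.

In each route, insert $-x/\ell$ before every point $x$. The routes then become pieces of orbits of $g_0$, and ascent $j$ leads into test $j+1$ when $j<N$.

Surround each point of a test by a closed window of radius $\Delta^6$, and each other point of a route by one of radius $\Delta$. Call these windows and the interval
$$\mathcal D=[-(X_1-\rho)/\ell,\ X_1-\rho]$$
the *pieces*, and assign the radius $\Delta$ to $\mathcal D$. The distance between two distinct pieces is at least a constant times $\Delta$ times the larger of their radii.

### *The function $g$*

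On $\mathcal D$ put $g=\max(g_*,-X_1/\ell)$. Thus $g=g_*$ on $\mathcal D_0=[-(X_1-\rho)/\ell,\ X_1/\lambda]$, and $g=-X_1/\ell$ on $\mathcal D\setminus\mathcal D_0$.

On a window of radius $\Delta$ with centre $c$, put $g\equiv g_0(c)$.

Let $c_1,\dots,c_m$, where $m=2m_j$, be the points of test $j$ in order. With $q=\lceil3\ln\Delta/\ln\omega\rceil$, define
$$v_k=c_k\,\omega^{-(k-m+q)_+},\qquad s_j^2=\sum_kv_k^2,\qquad\kappa_j=s_j^{-1}\sum_kv_kc_k,\qquad\delta_j=t/s_j .$$
By (7),
$$s_j^2\asymp m_jX_j^2,\qquad\kappa_j=s_j(1+O(1/A)),\qquad\delta_{j+1}/\delta_j=O(A^{-1/2}).\tag{9}$$

On the window of $c_k$ with $k<m$, put
$$g(c_k+u)=c_{k+1}+uv_k/v_{k+1}.$$
The slope has modulus at most $\omega\ell=a_0$.

On the window of $c_m$, let $g(c_m+u)$ be a function of
$$z={\rm dist}(v_mu/s_j,\ \Theta_j),\qquad\Theta_j=\Big\{\kappa_j\sum_{i<j}\theta_i\delta_i:\ \theta_i=\pm1\Big\}.$$
It equals the first point of exit $j$ for $z\le h^{-1}$. It equals the first point of ascent $j$ for $z\ge h^{-1}+h^{-2}$. In between it is linear in $z$. Its Lipschitz constant in $u$ is at most $d_jh^2\omega^{-q}=o(1)$.

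On every piece, $g$ is $a_0$-Lipschitz and differs from $g_0$ by at most a constant times the radius. If $x$ and $y$ lie in distinct pieces, the separation of the pieces gives
$$|g(x)-g(y)|\le(\ell+O(1/\Delta))|x-y|\le a_0|x-y| .$$
Extend $g$ linearly across the gaps and by constants outside. Then $g\in{\rm Lip}(a_0)$ and $|g|\le2X_{N+1}$.

### *The trajectory*

Let $\theta_1,\dots,\theta_N$ be independent fair signs, and let $b=\sum_j\theta_j\delta_j$. Take for $\pi_n$ the law of $a_0(1+b)$. From now on, probabilities refer to the joint law of the signs and the trajectory, and $w_k$ denotes $g(\xi_{k-1})$.

By (7) and (9), $|b|\le1/X_1$. The residuals
$$\tilde\epsilon_k=\xi_k-g(\xi_{k-1})=\epsilon_k+bw_k$$
are observable. Since $|bw_k|\le2A^N$, with probability tending to 1 we have
$$|\tilde\epsilon_k|\le\Delta\quad\text{for all }k\le n.\tag{10}$$

**Lemma 5.** *Let $\tau$ be the first time at which $\xi_\tau\notin\mathcal D_0$, and let $\bar\tau=\lceil2\ln X_1/\ln\ell\rceil$. With probability tending to 1, $\tau\le\bar\tau$ and $\xi_\tau\in\mathcal D$.*

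*Proof.* Fix $b$ and put $\ell_b=\ell(1+b)$. All bounds below are uniform in $b$. Let $\zeta$ solve (1) with drift $(1+b)g_*$ and the same noise. It coincides with $\xi$ up to time $\tau$.

Fix $\gamma>0$ and a large $x_0$, and let $\nu$ be the first time at which $|\zeta_\nu|>x_0$. Both $\nu$ and $\zeta_\nu$ are bounded in probability. Put
$$\zeta'_k=(-\ell_b)^k\Big(\zeta_\nu+\sum_{i=1}^k(-\ell_b)^{-i}\epsilon_{\nu+i}\Big).$$
If $x_0$ is large enough, then $\sum_i\ell_b^{-i}|\epsilon_{\nu+i}|\le x_0/2$ with probability at least $1-\gamma$. On this event $\zeta_{\nu+k}=\zeta'_k$ for all $k$, and $|\zeta'_k|$ is within a factor 2 of $\ell_b^k|\zeta_\nu|$. So, with probability at least $1-2\gamma$, the difference $\tau-\nu-\ln X_1/\ln\ell_b$ is bounded by a constant depending on $\gamma$.

For each of the boundedly many values $k$ thus allowed for $\tau-\nu$, the variable $\zeta'_k$ is conditionally normal given the past at time $\nu$. Its standard deviation is at least $\ell_b^{k-1}$, which is of order $X_1$. It therefore falls within $2\rho$ of an endpoint of $\mathcal D$ with probability $O(\rho/X_1)=o(1)$.

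On the other hand, $g(\mathcal D_0)\subset[-X_1/\ell,\ X_1-\rho]$. Under (10), $\xi_\tau\notin\mathcal D$ is thus possible only within $2\rho$ of an endpoint of $\mathcal D$. Since $\gamma$ is arbitrary, the lemma follows. ∎

Under (10) and the conclusion of Lemma 5, the trajectory enters test 1 at time $\tau+1$. Once it is sent to an ascent or an exit, it follows the windows of that route, because $g$ is constant on them.

Inside test $j$, number the times from 1 to $m$ and write $\xi_k=c_k+u_k$. Then $u_1=\tilde\epsilon_1$, and by induction
$$v_ku_k=\sum_{i\le k}v_i\tilde\epsilon_i,\qquad|u_k|=O(n\Delta\omega^q)=O(\Delta^5).$$
So the trajectory stays in the windows of the test, and there $w_k=c_k+O(\Delta^6)$.

Along the itinerary test 1, ascent 1, test 2, …, started after time $\min(\tau,\bar\tau)$, each test occupies a nonrandom shift of a time interval. By (7), all these times are at most $n$. Let $v^{(j)}$ be the predictable sequence equal to $v_1,\dots,v_m$ at the times of test $j$ and to zero elsewhere. Given the signs, the variables
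$$Z_j=\langle v^{(j)},\epsilon\rangle/s_j,\qquad j\le N,$$
are independent and standard normal.

If test $j$ is reached, the quantity that decides its outcome satisfies
$$\frac{v_mu_m}{s_j}=Z_j+b\kappa_j+O(\Delta^{-1})=\kappa_j\sum_{i<j}\theta_i\delta_i+Z_j+\mu_j+O(\Delta^{-1}),$$
where, by (9),
$$\mu_j=\kappa_j\sum_{i\ge j}\theta_i\delta_i=\theta_jt+O(1/h).$$

Distinct points of $\Theta_j$ are at least $\kappa_j\delta_{j-1}$ apart, and this is at least a constant times $t\sqrt A$. With probability at least $1-2Ne^{-2t^2}\to1$, all $|Z_j|\le2t$. In that event $z=|Z_j+\mu_j|+O(\Delta^{-1})$ at every test reached.

Let $J$ be the first $j$ with $|Z_j+\mu_j|\le h^{-1}+2h^{-2}$. Since $t/h\to0$, the conditional density of $Z_j+\mu_j$ on $[-2/h,2/h]$, given the signs, is uniformly
$$(1+o(1))(2\pi)^{-1/2}e^{-t^2/2}=(1+o(1))(2\pi)^{-1/2}h^2/N .$$
Each $j$ thus meets the condition with probability of order $h/N$. Hence, with probability tending to 1,
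$$J\le N,\qquad|Z_J+\mu_J|\le h^{-1}-h^{-2},\qquad\text{and in case II also }J>\ln n.\tag{11}$$

Let $E_j$ be the set of trajectories that satisfy (10) and the conclusion of Lemma 5, take the ascent after tests $1,\dots,j-1$, and take the exit after test $j$. In case II, redefine $E_j$ to be empty for $j\le\ln n$. These events are disjoint and are determined by the observations. We have shown that $E_J$ occurs with probability tending to 1.

### *Proof of Theorem 2*

We first check that, for some constant $K$,
$$\|w-v^{(j)}\|^2\le Ks_j^2/A\quad\text{on }E_j.\tag{12}$$
The contributions to the left-hand side are as follows.

- The earlier tests give $O(\sum_{i<j}m_iX_i^2)$.
- The time spent in $\mathcal D$, the earlier ascents and the last $q$ steps of test $j$ give $O(X_j^2\ln\Delta)$.
- The other steps of test $j$ give $O(n\Delta^{12})=O(X_j^2)$.
- In case I, the exit gives $O(m_jX_j^2/A)$, by (8).
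- In case II, the exit gives $O(X_j^2\ln\Delta+A^2X_j^2+nX_1^2)$, and $nX_1^2\le X_j^2$ because $j>\ln n$.

By (7) and (9), each of these is $O(s_j^2/A)$. This proves (12). In particular,
$$\delta_j^2\|w\|^2=t^2\big(1+O(A^{-1/2})\big)\quad\text{on }E_j.\tag{13}$$

Apply (4) to $w-v^{(j)}$ with $y=2t$ and sum over $j$. Outside an event of probability $2Ne^{-2t^2}=o(1)$, we obtain
$$|\langle w-v^{(j)},\epsilon\rangle|=O(ts_jA^{-1/2})\quad\text{on }E_j,\text{ for every }j.\tag{14}$$

The likelihood is proportional to $\exp(b\langle w,\tilde\epsilon\rangle-b^2\|w\|^2/2)$. Given the trajectory and all signs except $\theta_j$, the logarithm of the odds of $\theta_j=1$ against $\theta_j=-1$ is therefore $2\Lambda_j$, where
$$\Lambda_j=\delta_j\Big(\langle w,\tilde\epsilon\rangle-\|w\|^2\sum_{i\ne j}\theta_i\delta_i\Big)=\delta_j\langle w,\epsilon\rangle+\theta_j\delta_j^2\|w\|^2 .$$
By (11), (13) and (14), with probability tending to 1,
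$$\Lambda_J=t(Z_J+\theta_Jt)+O(t^2A^{-1/2})=O(h^{-1/2}).$$
So the disjoint events $E_j'=E_j\cap\{|\Lambda_j|\le h^{-1/3}\}$ have total probability $1-o(1)$.

We conclude as in Assouad's method. Condition on the trajectory and on the signs other than $\theta_j$. These determine whether $E'_j$ occurs. On $E'_j$, the variable $b$ takes two values $2\delta_j$ apart, each with conditional probability $\frac12+o(1)$. Hence any estimator $\hat b$ has conditional mean square error at least $(1-o(1))\delta_j^2$. It also satisfies $|\hat b-b|\ge\delta_j$ with conditional probability at least $\frac12-o(1)$.

For $\hat a_n=a_0(1+\hat b)$ the loss equals $\|w\|^2(\hat b-b)^2$. Using (13) and $t^2\sim\psi_n$, and summing over $j$, we obtain (2) and (3).

It remains to produce a single function. On the events $E_j$ the trajectory stays in the pieces. The bounds therefore remain valid for any function that agrees with $g$ on the pieces.

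Suppose $g^{(i)}$ has been constructed for the sample size $n_i$, with $\gamma_{n_i}<1/i$. Choose $B_i>\max(i,B_{i-1})$ so that $[-B_i,B_i]$ contains all its pieces. Since $\ell<a_0$, the restriction of $g^{(i)}$ to this interval extends to a function in ${\rm Lip}(a_0)$ that equals $-\ell x$ outside a bounded interval. Use this extension as the next $g_*$. Take $n_{i+1}>n_i$ so large that $\mathcal D_0\supset[-B_i,B_i]$ and $\gamma_{n_{i+1}}<1/(i+1)$.

Then $g^{(i+1)}=g^{(i)}$ on $[-B_i,B_i]$. The function $f=\lim_ig^{(i)}/a_0$ belongs to ${\rm Lip}(1)$ and satisfies (2) and (3) for every $n=n_i$. This proves Theorem 2, and with it Theorem 1. ∎
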